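# Pure Mean Reversion Pays Only So Much After Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without transaction costs, a price becomes arbitrarily profitable to trade as its mean reversion is strengthened. We show that this fails once each lot traded costs $\varepsilon$. Take a Markov market in equilibrium whose price has root-mean-square volatility $\bar\sigma$ and has the same drift and local variance forwards and backwards in time. Every stationary one-factor diffusion with square-integrable coefficients qualifies. No strategy that starts and ends flat then has a net Sharpe ratio, measured against the instantaneous variance of P&L, above $\frac{\pi}{8\sqrt6}\,\bar\sigma/\varepsilon\approx0.1603\,\bar\sigma/\varepsilon$. The constant is best possible if any number of factors is allowed, and it comes from an exact formula for a general convex risk charge. With one factor the best constant is exactly $1/8$ for positions of fixed size, and lies between $0.1251$ and $0.1473$ for arbitrary positions.

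## Introduction

Martin & Schöneborn [1] showed how to trade an instrument following $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ under linear costs and a charge on the variance of P&L. Two features of their paper suggest a further question. They leave the drift arbitrary, and they remark that a mean-reversion trader, unlike a Merton investor, cannot escape costs by seldom trading. Suppose, then, that the trader could choose the drift as well as the strategy. How much could be made?

Most work on this subject fixes the model and optimises the strategy. Bertram [2] finds the best thresholds for an Ornstein-Uhlenbeck (OU) price, and de Lataillade & Chaouki [3] find the exact no-trade zone for an OU predictor. Amaral [4] and Lee [5] have recently treated capped positions, in an order-book model and for symmetric diffusions respectively. Baldacci, Benveniste & Ritter [6] compute optimal turnover in a Gaussian model. General bounds on Sharpe ratios, such as the Hansen-Jagannathan bound and its thermodynamic relative in Ziyin & Ueda [7], ignore costs, and so cannot be uniform in the drift.

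The closest earlier ideas come from probability. Lyons & Zheng [8] and Chen, Fitzsimmons & Song [9] bound the number of crossings of a reversible process by its Dirichlet form. Łochowski & Miłoś [10] study the truncated variation of a diffusion, which is essentially the profit of a clairvoyant trader with a capped position, and is of order $\sigma^2/\varepsilon$ per unit time for small $\varepsilon$. Together these point to a bound of that order for capped positions in reversible models. We know of no earlier drift-independent bound on the net Sharpe ratio, where positions are unbounded, and of no sharp constant.

We borrow three devices. Cutting a position into on/off slices is the link between singular control and switching developed by Guo & Tomecek [11], and is also used in [4]. The probability that a slice is on, given the state, generalises the backward committor of E & Vanden-Eijnden [12]. Our division of the drift into reversion and trend is Nelson's division into osmotic and current velocity [13].

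First we derive a ceiling on utility for any convex risk charge, from which the Sharpe ratio bound and a minimum turnover follow. Next we construct multifactor markets that approach the undiscounted ceiling. We then show that for the Sharpe ratio, reversible markets, including the one-factor ones, stay strictly below it. Finally we give examples. The longer verifications are in the Appendix.

## Notational preliminaries; The costfree case

Let $Z_t$ be a stationary, measurable, time-homogeneous Markov process with respect to the trader's filtration, and let the price $X_t$ be a function of $Z_t$. Write $\langle\phi\rangle=\mathbf E\,\phi(Z_0)$, and let $\Delta$ denote an increment from time $0$ to time $h$. We call this a *market* if, as $h\downarrow0$,

$$
\begin{aligned}
h^{-1}\mathbf E[\Delta X\mid Z_0=z]&\to\mu(z), & h^{-1}\mathbf E[(\Delta X)^2\mid Z_0=z]&\to\sigma(z)^2,\\
h^{-1}\mathbf E[-\Delta X\mid Z_h=z]&\to\mu^*(z), & h^{-1}\mathbf E[(\Delta X)^2\mid Z_h=z]&\to\sigma(z)^2
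\end{aligned}\tag{1}
$$

in $L^1$ of the equilibrium law. Put $\bar\sigma^2=\langle\sigma^2\rangle$, and split the drift as

$$
\mu=\mu_{\rm rev}+\mu_{\rm tr},\qquad \mu_{\rm rev}=\tfrac12(\mu+\mu^*),\quad \mu_{\rm tr}=\tfrac12(\mu-\mu^*).
$$

The reversion $\mu_{\rm rev}$ is the part of the expected next move that undoes the expected last move. The trend $\mu_{\rm tr}$ is the part that continues it. For any bounded measurable $q$, (1) gives

$$
\langle q\,\mu_{\rm rev}\rangle=-\lim_{h\downarrow0}\frac1{2h}\,\mathbf E[\Delta q(Z)\,\Delta X].\tag{2}
$$

We use three classes of market, each containing the next (see Appendix):

- *Purely mean-reverting*: $\mu_{\rm tr}=0$.
- *Reversible*: $(Z_0,Z_h)$ and $(Z_h,Z_0)$ have the same law for every $h$. Jumps are allowed.
- *One-factor*: $Z=X$ is a stationary regular diffusion $dX=\mu(X)\,dt+\sigma(X)\,dW$ with $\langle\mu^2+\sigma^2\rangle<\infty$. This is the model of [1] in equilibrium.

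Fix a discount rate $r\ge0$ and a horizon $0<T\le\infty$ such that $\Lambda=\int_0^Te^{-rt}dt$ is finite. A *strategy* is an adapted right-continuous position $\theta_t$, of locally finite variation and zero outside $[0,T)$. It need not be Markovian. Its rates of gain, trading and variance are

$$
g=\frac1\Lambda\mathbf E\!\int\! e^{-rt}\theta_t\,\mu(Z_t)\,dt,\quad
\tau=\frac1\Lambda\mathbf E\!\int\! e^{-rt}|d\theta_t|,\quad
R^2=\frac1\Lambda\mathbf E\!\int\! e^{-rt}\theta_t^2\sigma(Z_t)^2dt.
$$

The opening trade counts in $\tau$, and so does the closing trade if $T<\infty$.

Positions are confined to a closed interval $I\ni0$, which may be $\mathbb R$. Risk is charged through a continuous convex function $k:I\to[0,\infty)$ with $k(0)=0$, and we write $\kappa(a)=|k'(a)|$. With a cost $\varepsilon>0$ per lot, the rate of utility is

$$
U=g-\varepsilon\tau-\frac1\Lambda\mathbf E\int e^{-rt}k(\theta_t)\,\sigma(Z_t)^2\,dt.\tag{3}
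$$

We consider only strategies for which the three terms converge absolutely. The value function of [1], started flat and averaged over the equilibrium price, is $U/r$ with $T=\infty$, $I=\mathbb R$ and $k(a)=a^2/2G$, where $G$ is the risk appetite.

When $r=0$ and $0<R<\infty$, the *net Sharpe ratio* is

$$
S=(g-\varepsilon\tau)/R.
$$

Without costs the best position is proportional to $\mu/\sigma^2$ and has Sharpe ratio $\langle\mu^2/\sigma^2\rangle^{1/2}$. For an OU price with reversion speed $b$ this is $\sqrt{b/2}$, which is unbounded at fixed volatility.

## The ceiling imposed by costs: Main results

### Slicing the position

For $a>0$ let $\xi^a_t$ be the indicator of $\theta_t>a$, and for $a<0$ that of $\theta_t<a$. Then

$$
\theta_t=\int_I\operatorname{sgn}(a)\,\xi_t^a\,da,\qquad k(\theta_t)=\int_I\kappa(a)\,\xi^a_t\,da,\qquad|\theta_t-\theta_s|=\int_I|\xi_t^a-\xi_s^a|\,da.
$$

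By the Radon-Nikodym theorem there is a function $q_a$ of the state, with values in $[0,1]$, such that for all integrable $\phi$

$$
\langle q_a\phi\rangle=\frac1\Lambda\mathbf E\int e^{-rt}\xi_t^a\,\phi(Z_t)\,dt.\tag{4}
$$

We call $q_a$ the *profile* of the slice. To measure how much the slice trades, put

$$
\tau_a(h)=\frac1{h\Lambda}\mathbf E\int_0^\infty e^{-rt}|\xi^a_t-\xi^a_{t-h}|\,dt.
$$

Since $|\theta_t-\theta_{t-h}|\le\int_{(t-h,t]}|d\theta|$, Fubini's theorem gives $\int_I\tau_a(h)\,da\le\tau$. The triangle inequality gives $\tau_a(2h)\le\tau_a(h)$. From now on $h$ runs through the values $2^{-n}$, so $\tau_a(h)$ increases to a limit $\tau_a$ with $\int_I\tau_a\,da\le\tau$. Hence

$$
U\le\int_I\Big[\operatorname{sgn}(a)\langle q_a\mu\rangle-\kappa(a)\langle q_a\sigma^2\rangle-\varepsilon\tau_a\Big]\,da.\tag{5}
$$

By (4) and the Markov property, $e^{-rh}\mathbf E[q_a(Z_0)\phi(Z_h)]$ equals the right side of (4) with $\xi^a_{t-h}$ in place of $\xi^a_t$. So for bounded $\phi$,

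$$
\mathbf E\Big[q_a(Z_0)\big(\phi(Z_0)-e^{-rh}\phi(Z_h)\big)\Big]\le h\,\tau_a\sup|\phi|.\tag{6}
$$

Equation (2) says that a slice profits from reversion only if its profile moves against the price. Equation (6) will show that a profile can move only if the slice trades.

### Derivation of the ceiling

Fix a slice and drop the label $a$ from $q_a$ and $\kappa(a)$. Define, for $0\le s\le1$,

$$
\lambda=16\varepsilon\kappa,\qquad B=\frac{\lambda}{e^\lambda-1},\qquad w(s)=B+\lambda s,\qquad\psi(s)=\int_0^s\frac{du}{w(u)}-\frac12,\tag{7}
$$

with $B=1$ if $\lambda=0$. The constant $B$ is chosen so that $\int_0^1du/w=1$, whence $|\psi|\le\frac12$.

The function $\psi$ is increasing and concave, and vanishes at $s^\circ=1/(e^{\lambda/2}+1)$. Thus $-\psi(s)\le\frac12(1-s/s^\circ)$ on $[0,s^\circ]$, and

$$
-s\,\psi(s)\le s^\circ/8\qquad(0\le s\le1).\tag{8}
$$

Let $\Psi'=\psi$, and abbreviate $q(Z_0),q(Z_h)$ to $q_0,q_h$. Taylor's formula and Jensen's inequality give

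$$
D:=\Psi(q_0)-\Psi(q_h)-\psi(q_h)(q_0-q_h)
=(\Delta q)^2\!\int_0^1\!\frac{(1-s)\,ds}{w(q_h-s\Delta q)}\ \ge\ \frac{(\Delta q)^2}{2\bar w},
$$

where $\bar w=\frac13w(q_0)+\frac23w(q_h)$. By the inequality of arithmetic and geometric means,

$$
\tfrac12|\Delta q\,\Delta X|\le\varepsilon\frac{(\Delta q)^2}{\bar w}+\frac{\bar w\,(\Delta X)^2}{16\varepsilon}\le2\varepsilon D+\frac{\bar w\,(\Delta X)^2}{16\varepsilon}.\tag{9}
$$

By stationarity the two $\Psi$ terms in $D$ have the same expectation, and so do $q_0\psi(q_0)$ and $q_h\psi(q_h)$. Using (6) and (8),

$$
e^{-rh}\mathbf ED=\mathbf E\big[q_0\big(\psi(q_0)-e^{-rh}\psi(q_h)\big)\big]-(1-e^{-rh})\langle q\,\psi(q)\rangle\le\frac{h\tau_a}2+\frac{rhs^\circ}8 .
$$

Also $h^{-1}\mathbf E[\bar w(\Delta X)^2]\to B\bar\sigma^2+\lambda\langle q\sigma^2\rangle$ by (1). Take expectations in (9), divide by $h$ and apply (2):

$$
|\langle q\,\mu_{\rm rev}\rangle|-\kappa\langle q\sigma^2\rangle-\varepsilon\tau_a\le\frac{B\bar\sigma^2}{16\varepsilon}+\frac{r\varepsilon s^\circ}4.\tag{10}
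$$

Neither the profile nor the drift appears on the right. Inserting this in (5) proves the following.

**Result 1.** *In a purely mean-reverting market, every strategy satisfies*

$$
U\le\bar\sigma^2\int_I\frac{\kappa(a)\,da}{e^{16\varepsilon\kappa(a)}-1}+\frac{r\varepsilon}4\int_I\frac{da}{e^{8\varepsilon\kappa(a)}+1},\tag{11}
$$

*where the first integrand is read as $1/(16\varepsilon)$ when $\kappa=0$.*

The first integrand has the form of Planck's law. For a position limit $|\theta|\le K$, with no risk charge and $r=0$, the ceiling is $K\bar\sigma^2/(8\varepsilon)$.

For $k(a)=a^2/2G$ we use $\int_0^\infty x\,dx/(e^x-1)=\pi^2/6$ and $\int_0^\infty dx/(e^x+1)=\ln2$. Whatever the drift, the averaged value function of [1] therefore obeys

$$
\frac Ur\le G\left(\frac{\pi^2\bar\sigma^2}{768\,r\varepsilon^2}+\frac{\ln2}{16}\right).
$$

Now take $r=0$ and allow a trend. Write $g=g_{\rm rev}+g_{\rm tr}$ according to the split of the drift. Cauchy-Schwarz gives $|g_{\rm tr}|\le R\,\langle\mu_{\rm tr}^2/\sigma^2\rangle^{1/2}$. Since (10) holds in any market, for every $G>0$ we have

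$$
g_{\rm rev}-\varepsilon\tau\le\frac{R^2}{2G}+\frac{\pi^2G\bar\sigma^2}{768\,\varepsilon^2}.
$$

Minimising over $G$ gives (12) below. In the absence of trend, applying (12) to $\pm\theta$ and optimising over $\varepsilon$ gives (13).

**Result 2.** *Let $r=0$. In any market with $\langle\mu_{\rm tr}^2/\sigma^2\rangle<\infty$ (reading $0/0$ as $0$), every strategy with $0<R<\infty$ satisfies*

$$
S\le\frac{\pi}{8\sqrt6}\,\frac{\bar\sigma}\varepsilon+\Big\langle\frac{\mu_{\rm tr}^2}{\sigma^2}\Big\rangle^{1/2}.\tag{12}
$$

*If the market is purely mean-reverting, the last term vanishes, and also*

$$
\frac{\tau}{R/\bar\sigma}\ \ge\ \frac{2\sqrt6}{\pi}\Big(\frac gR\Big)^2.\tag{13}
$$

Inequality (13) quantifies the remark in [1] that the trader is forced to trade. A gross annual Sharpe ratio of 3 from pure mean reversion requires trading at least 14 times the typical position $R/\bar\sigma$ each year.

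### Sharpness of the ceiling

Set $r=0$. By rescaling time we may take $\sigma\equiv1$.

Call a market *smooth* if $Z$ is a diffusion on $\mathbb R^d$ with constant positive definite covariance, $X$ is a coordinate with unit volatility, and the generators $L$ of $Z$ and $L^*$ of its time reversal have drifts in $C_b^\infty$ (bounded, with all derivatives bounded). A *smooth profile* is a $C_b^\infty$ function with values in a compact subset of $(0,1)$. We need three facts, all proved in the Appendix.

**(A) Smooth profiles can be traded.** Divide a compact subinterval of $I$ containing $0$ into intervals $J_1,\dots,J_n$, none straddling $0$. Let $s_i$ be the sign of $J_i$ and $\kappa_i$ the mean of $\kappa$ on it. Given smooth profiles $q_i$ in a smooth market, there is a strategy with

$$
g=\sum_i|J_i|\,s_i\langle q_i\mu\rangle,\qquad\tau\le\sum_i|J_i|\Big(\langle|L^*q_i|\rangle+\frac2T\Big),
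$$

whose risk charge in (3) is at most $\sum_i|J_i|\,\kappa_i\langle q_i\rangle$.

**(B) One-factor building blocks.** A *ramp of length* $\ell$ is a continuous function on $\mathbb R$ that passes linearly between $0$ and $1$, in either direction, over an interval of length $\ell$, and is constant on each side. Take finitely many ramps $Q_i$, of lengths $\ell_i$, and a function $\rho\ge0$ with $0<N=\int\rho^2dy<\infty$. There are smooth one-factor markets and smooth profiles for which $\langle q_i\mu\rangle$, $\langle|L^*q_i|\rangle$ and $\langle q_i\rangle$ are arbitrarily close to

$$
-\frac1{2N}\int Q_i'\,\rho\,dy,\qquad\frac1{N\ell_i},\qquad\frac1N\int Q_i\,\rho^2\,dy\tag{14}
$$

respectively.

**(C) Blocks can be coupled to one price.** Take $n$ smooth one-factor markets, each with a smooth profile. There is a single smooth, purely mean-reverting market on $\mathbb R^{n+1}$, with $n$ smooth profiles, that reproduces all $n$ triples $\langle q_i\mu\rangle,\langle|L^*q_i|\rangle,\langle q_i\rangle$ arbitrarily closely.

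Consider one long slice with risk charge $\kappa$, and let $w$ be as in (7). In (B), let $Q$ fall from $1$ to $0$ over $[0,4\varepsilon]$, and put $\rho=1/w(Q)$ there and $\rho=0$ elsewhere. In price terms this is a Brownian motion with drift $2\kappa$ between reflecting walls $4\varepsilon$ apart. As $\int_0^1du/w=1$, the limiting values (14) satisfy

$$
\langle q\mu\rangle=\frac1{2N},\qquad\varepsilon\langle|L^*q|\rangle=\frac1{4N},\qquad B+\lambda\langle q\rangle=\frac{4\varepsilon}N .
$$

Therefore

$$
\langle q\mu\rangle-\varepsilon\langle|L^*q|\rangle-\kappa\langle q\rangle=\frac B{16\varepsilon}=\frac{\kappa}{e^{16\varepsilon\kappa}-1}.
$$

A short slice is handled by the mirror image.

Each slice thus has its own ideal market. Build one for each $\kappa_i$, couple them by (C), and trade by (A) with $T$ large. The supremum of $U$ is then at least $\sum_i|J_i|\,\kappa_i/(e^{16\varepsilon\kappa_i}-1)$. Since $\kappa$ is monotone on each side of $0$, these sums tend to the first integral in (11) when we refine the division and then let it exhaust $I$.

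For $k=a^2/2G$ we have $U=SR-R^2/2G\le GS^2/2$, and $U>0$ forces $S>0$. So $S$ approaches $\pi/(8\sqrt6\,\varepsilon)$. Finally, if (13) held with a larger constant $c$, it would imply $S\le\bar\sigma/(4c\varepsilon)$, which we have just seen to be false.

**Result 3.** *Let $r=0$, and fix $I$, $k$, $\varepsilon$ and $\bar\sigma>0$. The supremum of $U$ over purely mean-reverting markets, finite horizons and strategies is exactly*

$$
\bar\sigma^2\int_I\frac{\kappa(a)\,da}{e^{16\varepsilon\kappa(a)}-1}.
$$

*It is approached by nondegenerate finite-dimensional diffusions with constant volatility. The constants $\pi/(8\sqrt6)$ in (12) and $2\sqrt6/\pi$ in (13) are best possible in this class.*

### Reversible markets

In a reversible market the slices cannot all have their ideal dynamics at once. To see this we treat the slices $a$ and $-a$ together. Let $r=0$, let $I$ be symmetric and $k$ even, and keep $\lambda=16\varepsilon\kappa(a)$ with $a>0$. Put $m=q_a-q_{-a}$ and $M=q_a+q_{-a}$. The two slices are never on together, so $|m|\le M\le1$. Define

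$$
C(\lambda)=\begin{cases}2-\lambda,&0\le\lambda\le1,\\[2pt] \lambda/(2e^{\lambda-1}-1),&\lambda\ge1,\end{cases}\qquad v=C(\lambda)+\lambda M.
$$

In the Appendix we construct functions $\psi_\pm(m,M)$ with $|\psi_\pm|\le\frac12$ such that, between any two points of the triangle $|m|\le M\le1$,

$$
\Delta q_a\,\Delta\psi_++\Delta q_{-a}\,\Delta\psi_-\ \ge\ (\Delta m)^2/\bar v.\tag{15}
$$

Here $\bar v$ is the mean of $v$ at the two points.

Reversibility gives $\mathbf E[\Delta q\,\Delta\phi]=2\mathbf E[q(Z_0)(\phi(Z_0)-\phi(Z_h))]$ for any bounded $q$ and $\phi$. So by (6) the left side of (15) has expectation at most $h(\tau_a+\tau_{-a})$. Now use the first inequality of (9) with $m,\bar v$ in place of $q,\bar w$, and pass to the limit as before:

$$
\langle m\mu\rangle-\kappa\langle M\sigma^2\rangle-\varepsilon(\tau_a+\tau_{-a})\le\frac{C(\lambda)\,\bar\sigma^2}{16\varepsilon}.
$$

Inserting this in (5),

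$$
U\le\frac{\bar\sigma^2}{16\varepsilon}\int_{I\cap(0,\infty)}C\big(16\varepsilon\kappa(a)\big)\,da.\tag{16}
$$

Expanding $1/(2e^x-1)$ as a geometric series gives

$$
A:=\int_0^\infty C(\lambda)\,d\lambda=\frac32+\sum_{n\ge1}2^{-n}\Big(\frac1n+\frac1{n^2}\Big)=\frac32+\ln2+\frac{\pi^2}{12}-\frac{(\ln2)^2}2=2.7753\ldots
$$

For $k=a^2/2G$, (16) reads $g-\varepsilon\tau\le R^2/2G+GA\bar\sigma^2/(256\varepsilon^2)$, and we minimise over $G$.

If $\theta$ takes only the values $0,\pm1$, we instead take $I=[-1,1]$ and $k=\lambda|a|/(16\varepsilon)$. We have $C(\lambda)\le1/\lambda$, because $\lambda(2-\lambda)\le1$ and $2e^x-1\ge(1+x)^2$ for $x\ge0$. Thus $16\varepsilon(g-\varepsilon\tau)\le\lambda R^2+\bar\sigma^2/\lambda$, and we minimise over $\lambda$. As $S$ is unchanged by scaling the position, we obtain the following.

**Result 4.** *In a reversible market with $r=0$, every strategy with $0<R<\infty$ satisfies*

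$$
S\le\sqrt{A/128}\;\bar\sigma/\varepsilon<0.1473\,\bar\sigma/\varepsilon.
$$

*If the position takes only the values $0$ and $\pm K$, then $S\le\bar\sigma/(8\varepsilon)$.*

## Examples

We take $r=0$ and $\sigma\equiv1$. The quantity $\varepsilon S/\bar\sigma$ does not depend on the units of time and price.

**Flipping between two levels.** Go long one lot when a one-factor price reaches $-d$, and short one lot when it reaches $d$. A full cycle nets $4(d-\varepsilon)$. Its mean duration is $2\int_{-d}^ddx/p(x)$, where $p$ is the equilibrium density, by the usual scale and speed formula [14]. If $p$ has a finite first moment, the renewal theorem gives, as $T\to\infty$,

$$
R\to1,\qquad S\to\frac{2(d-\varepsilon)}{\int_{-d}^d dx/p(x)}.
$$

Let $p$ be smooth, constant on $[-d,d]$, and have exponential tails of vanishing mass. The limit tends to $(d-\varepsilon)/2d^2$, which equals $1/(8\varepsilon)$ at $d=2\varepsilon$. So the fixed-size bound of Result 4 and the position-limit ceiling $K\bar\sigma^2/(8\varepsilon)$ are both sharp with one factor. The limiting price is a Brownian motion confined to a range twice as wide as the bid-offer.

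For an OU price with $d$ equal to $z$ standard deviations, the best choice is again $d=2\varepsilon$. This gives $\varepsilon S=z^2\big/\big(4\sqrt{2\pi}\int_0^ze^{y^2/2}dy\big)$. Numerically the maximum is about $0.097$, near $z=1.5$.

**Graded positions.** One might expect $1/8$ to be the one-factor constant for all strategies, but it is not. In (A) and (B) take $I=[-1,1]$ and $k=a^2$. For $0<a<1$ let $Q_a$ fall from $1$ to $0$ over $[-2-a,\,2-a]$, and put $Q_{-a}(y)=Q_a(-y)$. Choose

$$
\rho(y)=-\int_{-1}^1\operatorname{sgn}(a)\,Q_a'(y)\,da=\tfrac14\min\{2,(3-|y|)^+\},\qquad N=\tfrac56.
$$

The function $\int_{-1}^12|a|Q_a(y)\,da$ equals $\frac23$ for $|y|\le1$. For $|y|=3-s$ with $0\le s\le2$, it equals $1-s^2/4+s^3/12$. Its integral against $\rho^2$ is $\frac13+\frac{11}{45}=\frac{26}{45}$.

With a fine division of $I$ and a long horizon, (A) and (14) therefore give, up to arbitrarily small errors,

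$$
g=\tfrac12,\qquad\tau\le\tfrac35,\qquad R^2\le\tfrac{52}{75}.
$$

Taking $\varepsilon=\frac5{12}$, the supremum of $\varepsilon S$ over one-factor markets is at least

$$
\frac5{48}\sqrt{\frac{75}{52}}=\frac18\sqrt{\frac{625}{624}}>0.1251.
$$

**A trending price.** Stationarity alone gives no ceiling. With independent Brownian motions $W,W'$, let

$$
dX=(\omega Y-bX)\,dt+dW,\qquad dY=-(\omega X+bY)\,dt+dW',\qquad\omega=s\sqrt{2b}.
$$

In equilibrium $X$ and $Y$ are independent $N(0,1/2b)$ variables, and time reversal changes the sign of $\omega$. Hence $\mu_{\rm tr}=\omega Y$ and $\langle\mu_{\rm tr}^2\rangle=s^2$.

Holding $\theta=\omega Y_0$ until $T$ gives $R=s$, $\tau\le2s/T$ and $g=s^2e^{-bT}\sin(\omega T)/(\omega T)$. Letting $b\to0$ and then $T\to\infty$ gives $S\to s$. Since $s>0$ is arbitrary, the coefficient of the trend term in (12) cannot be reduced.

## Conclusions

In equilibrium, linear costs put a ceiling on what pure mean reversion can earn, and the ceiling depends on the price only through its volatility. The supremum of $\varepsilon S/\bar\sigma$ is as follows.

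| Market | Positions | Supremum |
|---|---|---|
| Purely mean-reverting, any number of factors | arbitrary | $\pi/(8\sqrt6)=0.1603\ldots$ |
| One-factor, or reversible | $0,\pm K$ | $1/8$ |
| One-factor, or reversible | arbitrary | between $0.1251$ and $0.1473$ |
| Trend allowed | arbitrary | $\infty$ |

A model that promises more than the first line must contain a trend, whose costfree Sharpe ratio is at least the excess.

We have not determined the exact constants in the third line, nor whether the one-factor and reversible constants coincide. We also do not claim that (11) is sharp when $r>0$.

## Appendix

### Note on the limits (1)

Suppose that $Z$ is a stationary diffusion with semigroup $P_t$, and that $dX=\mu(Z)\,dt+\sigma(Z)\,dW$ with $\langle\mu^2+\sigma^2\rangle<\infty$.

For integrable $\phi$ we have $h^{-1}\int_0^hP_t\phi\,dt\to\phi$ in $L^1$. This holds for bounded continuous $\phi$ by continuity of paths, and extends because $P_t$ is an $L^1$ contraction. Taking $\phi=\mu$ gives the forward drift. By Cauchy-Schwarz, $(\Delta X)^2$ differs from $(\int_0^h\sigma\,dW)^2$ by $O(h^{3/2})$ in $L^1$, so taking $\phi=\sigma^2$ gives the forward variance.

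For a reversible process the backward limits coincide with the forward ones, so $\mu^*=\mu$. A stationary regular diffusion in one dimension is reversible, because its transition density is symmetric with respect to the speed measure [14]. For a smooth market we apply the argument above in both directions of time, and obtain $\mu=Lx$ and $\mu^*=L^*x$.

### Note on trading a given profile: fact (A)

Given a smooth profile $q$, define the bounded nonnegative rates $\nu_+=(L^*q)^-/(1-q)$ and $\nu_-=(L^*q)^+/q$. Solve

$$
\dot\xi_t=\nu_+(Z_t)(1-\xi_t)-\nu_-(Z_t)\,\xi_t,\qquad\xi_0=q(Z_0).
$$

The solution is adapted and stays in $[0,1]$. Fix $t$, and put $\tilde Z_s=Z_{t-s}$ and $H_s=\int_0^s(\nu_++\nu_-)(\tilde Z_u)\,du$. Then $\xi_t$ is the value at $s=t$ of

$$
e^{-H_s}q(\tilde Z_s)+\int_0^se^{-H_u}\nu_+(\tilde Z_u)\,du.
$$

Since $L^*q-(\nu_++\nu_-)q+\nu_+=0$, this is a martingale in the filtration of $\tilde Z$. Hence $\mathbf E[\xi_t\mid Z_t]=q(Z_t)$, and

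$$
\mathbf E|\dot\xi_t|\le\langle\nu_+(1-q)+\nu_-q\rangle=\langle|L^*q|\rangle.
$$

Do this for each $q_i$, and hold $\theta_t=\sum_i s_i|J_i|\,\xi^i_t$ on $[0,T)$. The statements about $g$ and $\tau$ follow, with $2/T$ covering the opening and closing trades.

For the risk charge it suffices to show that $k(\theta)\le\sum_i|J_i|\kappa_i\xi^i$ for $\xi\in[0,1]^n$. The left side is convex in $\xi$ and the right side is linear, so we need only check $\xi\in\{0,1\}^n$. Suppose $\theta\ge0$, the other case being symmetric. The positive intervals with $\xi^i=1$ have total length at least $\theta$, and $\kappa$ is nonnegative and nondecreasing on the positive axis. So the integral of $\kappa$ over them is at least $\int_0^\theta\kappa=k(\theta)$.

### Note on the natural scale: fact (B)

Approximate $\rho$ in $L^2$ by a smooth positive function equal to $c/|y|$ for large $|y|$, for some $c>0$. Replace each $Q_i$ by $\eta+(1-2\eta)$ times a narrow mollification of itself. We keep the same names for these functions. As $\eta$ and the mollification width tend to zero, $Q_i$ converges uniformly, $Q_i'$ converges in $L^2$, and $\int|Q_i''|\to2/\ell_i$.

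The map $x=\int_0^y\rho$ is a diffeomorphism of $\mathbb R$. Define a one-factor market by

$$
L=L^*=\frac1{2\rho^2}\,\partial_y^2=\frac12\,\partial_x^2+\frac{\rho'(y)}{2\rho(y)^2}\,\partial_x.
$$

Its drift is smooth, and is constant in each tail. Its equilibrium law is $\rho\,dx/N=\rho^2dy/N$. With $q_i(x)=Q_i(y)$,

$$
\langle q_i\mu\rangle=\frac1{2N}\int Q_i\rho'=-\frac1{2N}\int Q_i'\rho,\qquad
\langle|L^*q_i|\rangle=\frac1{2N}\int|Q_i''|,\qquad
\langle q_i\rangle=\frac1N\int Q_i\rho^2.
$$

These converge to (14).

### Note on coupling the factors: fact (C)

Let the $i$th market have drift $b_i$, equilibrium density $p_i$ and profile $q_i$. We will run these markets *backwards* in time, driven by almost the same noise, and attach a price with no trend.

Fix $0<\gamma<1$. Let $\Sigma=(\Sigma_{ij})_{0\le i,j\le n}$ have diagonal entries $1$ and all other entries $\gamma$, so that it is positive definite. Consider the diffusion on $\mathbb R^n$ with generator

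$$
\tfrac12\sum_{i,j\ge1}\Sigma_{ij}\partial_i\partial_j+\sum_{i\ge1}b_i(u_i)\,\partial_i.
$$

Its $i$th coordinate is the $i$th one-factor diffusion. If it is started from the product of the $p_i$, its marginals never change, so its laws are tight. The Krylov-Bogoliubov argument gives an invariant law $p$ with marginals $p_i$, and

$$
\tfrac12\sum_{i,j\ge1}\Sigma_{ij}\partial_i\partial_jp=\sum_{i\ge1}\partial_i(b_ip).\tag{17}
$$

This equation is uniformly elliptic with $C_b^\infty$ coefficients, so $p$ is a smooth density. Harnack's inequality bounds the supremum of $p$ on a unit ball by a fixed multiple of its value at the centre. The interior Schauder estimates bound each derivative at the centre by a fixed multiple of that supremum [15, Chapters 6 and 8]. Hence $p>0$ and $\nabla\ln p\in C_b^\infty$.

Now adjoin the price $x$ as coordinate $0$. For $\delta>0$ put

$$
\Pi(x,u)=\tfrac\delta2\operatorname{sech}^2(\delta x)\,p(u),\qquad V_0=0,\qquad V_i=\tfrac12\sum_{j\ge1}\Sigma_{ij}\partial_j\ln p-b_i\quad(i\ge1),
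$$

and define

$$
L\phi=\frac{\nabla\cdot(\Pi\,\Sigma\nabla\phi)}{2\Pi}+V\cdot\nabla\phi,\qquad
L^*\phi=\frac{\nabla\cdot(\Pi\,\Sigma\nabla\phi)}{2\Pi}-V\cdot\nabla\phi.
$$

Both operators have $C_b^\infty$ drifts, so they generate conservative semigroups $P_t,P_t^*$ that preserve $C_b^\infty$.

By (17), $\nabla\cdot(\Pi V)=0$. Integration by parts then gives $\int\chi\,L\phi\;\Pi=\int\phi\,L^*\chi\;\Pi$ for $\phi,\chi\in C_b^\infty$. Consequently $\int(P_s^*\chi)(P_{t-s}\phi)\,\Pi$ is constant in $s$, and the semigroups are adjoint. So $\Pi$ is invariant, and $L^*$ generates the time reversal of the stationary $L$-diffusion. This is a smooth market, and $V_0=0$ gives $Lx=L^*x$, so it is purely mean-reverting.

Use the profiles $q_i(u_i)$. The averages $\langle q_i\rangle$ are unchanged, since the marginals are. Integration by parts gives

$$
\langle q_i\mu\rangle=-\frac\gamma2\int q_i'\,p_i\,du_i,
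$$

which is $\gamma$ times the one-factor value. Finally,

$$
L^*q_i=\tfrac12q_i''+b_iq_i'-\gamma\delta\tanh(\delta x)\,q_i',
$$

so $\langle|L^*q_i|\rangle$ is within $\delta\sup|q_i'|$ of the one-factor value. Letting $\gamma\to1$ and $\delta\to0$ proves (C).

### Note on the functions $\psi_\pm$

Write $C=C(\lambda)>0$ and $v=C+\lambda M$. On the triangle $|m|\le M\le1$ define

$$
\alpha=\frac mv,\qquad\beta=\frac{\lambda m^2}{2v^2}+\int_0^M\frac{\lambda^2s^2\,ds}{(C+\lambda s)^3},\qquad\psi_\pm=\beta\pm\alpha-c_0,
$$

with a constant $c_0$ to be chosen. The left side of (15) is $\Delta m\,\Delta\alpha+\Delta M\,\Delta\beta$.

Join the two points by a straight segment traversed in unit time, so that $\dot m=\Delta m$ and $\dot M=\Delta M$. Along it the cross terms cancel:

$$
\dot m\,\dot\alpha+\dot M\dot\beta=\frac{\dot m^2}v+\frac{\lambda^2(M^2-m^2)}{v^3}\,\dot M^2\ \ge\ \frac{\dot m^2}v.
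$$

Integrating, and applying Jensen's inequality to $1/v$, gives (15).

It remains to show that the range of $\beta+\alpha$ has length $1$. The function $\beta-\alpha$ has the same range, by the symmetry $m\mapsto-m$, so $c_0$ can then be taken as the midpoint.

The $m$-derivative of $\beta+\alpha$ is $(v+\lambda m)/v^2>0$. The maximum therefore lies on the edge $m=M$ and the minimum on the edge $m=-M$.

- On $m=M$, differentiation shows that $\beta+\alpha=F(M):=\int_0^Mds/(C+\lambda s)$. The maximum is $F(1)$.
- On $m=-M$ we have $\beta+\alpha=F(M)-2M/v$, whose derivative is $(v-2C)/v^2$.

If $\lambda\le1$, then $C\ge\lambda$ and the minimum is at $M=1$. The range has length $2/(C+\lambda)=1$.

If $\lambda\ge1$, then $C\le\lambda$ and the minimum is at $M=C/\lambda$. Since $(C+\lambda)/2C=e^{\lambda-1}$, the range has length

$$
\frac1\lambda\Big(\ln\frac{C+\lambda}{2C}+1\Big)=1,
$$

as required.
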